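\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\km}{{k_{\max}}}

\title{Hierarchical Caching for Quantum Finite Element Circuits:\\
One Wave Transit of a Quasi-Uniform Mesh\\ in a Near-Linear Number of Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
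\maketitle

\begin{abstract}
A fixed circuit that block-encodes a general matrix on a mesh with $N$ unknowns needs nearly $N$ gates. Calling it $t$ times therefore costs as much as $t$ classical sparse matrix--vector products. We show that this cost can be shared between sequential calls on every quasi-uniform mesh of dimension $d\ge2$, with arbitrary connectivity and coefficients. The calls may be separated by small circuits on ancillas, as in Hamiltonian simulation and singular value transformation. Any $t$ such calls compile exactly into a unitary circuit of $\Ot(N+tN^{(d-1)/d})$ gates, with no oracle or quantum random-access memory. In particular, a wave can be propagated across the whole mesh with $\Ot(N)$ gates, which is optimal up to logarithms for general matrices on the mesh. A polynomial saving remains when idle qubits are charged. For elastodynamics with lumped mass and bounded wave speed, the fraction of energy in any region after one transit is estimated to error $\varepsilon\ge1/N$ in $\Ot(N\varepsilon^{-1/d})$ operations, including classical preprocessing, state preparation and readout. Explicit time stepping uses order $N^{1+1/d}$. We also give a gate bound for graded meshes. The circuits assume all-to-all connectivity, and no classical lower bound is claimed.
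\end{abstract}

\section{Introduction}

Wave propagation in heterogeneous solids is among the most expensive uses of the finite element method (FEM). On a quasi-uniform $d$-dimensional mesh with $N$ degrees of freedom (DoFs), a wave needs order $N^{1/d}$ time steps to cross the domain. We call this duration one \emph{transit}. An explicit integrator applies the stiffness matrix at every step and so spends order $N^{1+1/d}$ operations per transit.

Quantum algorithms store the wave in the amplitudes of about $\log_2N$ qubits and advance it by calls to a block encoding of the operator~\cite{costa,babbush}. One transit takes roughly $N^{1/d}$ calls. This gives a large polynomial speedup when the medium has a short description, so that each call is cheap~\cite{bosch,jennings}. An unstructured mesh with measured material properties has no such description. It is a table with order $N$ entries, and the table must be built into the circuit.

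Philo and Oskay~\cite{phase} study this explicit setting. Their PHASE algorithm uses recursive mesh bisection to find the Pauli expansion of a stiffness matrix in $O(N^{2-1/(d+1)}\log N)$ operations for balanced partitions. They leave open whether the hierarchy can also reduce the cost of the quantum circuit. Other constructions load the matrix through lookup tables~\cite{lapworth}, for which extra qubits reduce the non-Clifford gate count~\cite{lks}. All of these meet the same obstacle. By counting, a fixed circuit for one call needs $\Omega(N/\log N)$ gates in the worst case, so repeating it $t$ times costs about $Nt$. A charge of this size per call underlies the argument of Jaques and Rattew~\cite{jaques} that most of the advantage of quantum linear algebra disappears for explicit data. The cost is known to be shareable among \emph{parallel} lookups~\cite{beals,kretschmer,huggins}. In time evolution, however, each call acts on the output of the previous one.

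In this paper, we show that a hierarchy of subdomains lets \emph{sequential} calls share the cost. During $r$ steps, amplitude at a node depends only on the mesh within distance $r$. We load the surrounding subdomain into a quantum register, which we call a cache, and serve the next $r$ steps from it. The same construction is then applied inside the cache. Since the position is in superposition, one cache serves all subdomains at once. The difficulty is that the cache reveals which subdomain was loaded. Unless it is erased, waves arriving from different subdomains cannot interfere. We use an exact factorization of the evolution in which every factor conserves the loaded subdomain, so the cache can always be erased.

Specifically, on a quasi-uniform mesh with $d\ge2$, a sequence of $t$ calls separated by small ancilla circuits costs
\begin{equation}\label{eq:headline}
\Ot\bigl(N+t\,N^{(d-1)/d}\bigr)\ \text{gates}
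\end{equation}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:scaling}). The mesh is paid for once, and each call then costs about as much as the number of elements cut by one separator. With $\Ot(S)$ qubits, $S\le N$, the count is $\Ot(N+Nt/S^{1/d})$. A suitable $S$ also lowers the product of qubits and depth by a power of $N$. Running $p\le N$ copies multiplies the second term of \eqref{eq:headline} by only $p^{1/d}$. This gives an end-to-end bound for lumped-mass elastodynamics with bounded wave speed (Theorem~\ref{thm:energy}). Theorem~\ref{thm:graded} treats graded meshes in which neighboring elements have comparable sizes. Table~\ref{tab:summary} summarizes the quasi-uniform case. We know of no earlier fixed circuit that improves on $N^{1+1/d}$ total gates per transit by a power of $N$ for arbitrary explicit coefficients.

\begin{table}[ht]
\centering
\caption{Cost of one transit of a quasi-uniform mesh, omitting logarithms. The fourth row also omits a factor $N^\eta$ for arbitrary fixed $\eta>0$, and uses a smaller cache than the third.}
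\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Method & Resource & $d=2$ & $d=3$\\
\midrule
Explicit time stepping & arithmetic operations & $N^{3/2}$ & $N^{4/3}$\\
One table lookup per call & gates, or qubits $\times$ depth & $N^{3/2}$ & $N^{4/3}$\\
Hierarchical caching & gates & $N$ & $N$\\
Hierarchical caching & qubits $\times$ depth & $N^{7/6}$ & $N^{13/12}$\\
Energy fraction to error $\varepsilon\ge1/N$ & all operations & $N\varepsilon^{-1/2}$ & $N\varepsilon^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Keeping the data near a moving head in nested buffers goes back to the oblivious Turing machine simulation of Pippenger and Fischer~\cite{pf}. Blocking of stencil computations reduces classical memory traffic, though not arithmetic, in the same way~\cite{hongkung,frigo}. Our factorization is a single-particle form of the conjugated swaps of Arrighi, Nesme and Werner~\cite{anw}, whose localization method Molina and Watrous applied to quantum Turing machines~\cite{molina}. Haah et al.~\cite{hhkl} use a related forward and backward decomposition for lattice Hamiltonians, at cost $\Ot(Nt)$. The subdomains are built by the method of Miller, Peng and Xu~\cite{mpx}, and the readout follows Oshio, Wada and Yamamoto~\cite{oshio}. Our contribution is the coherent cache hierarchy and the bounds that follow from it.

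Section~\ref{sec:background} collects the tools we use. Section~\ref{sec:framework} defines mesh programs and their subdomains, and Section~\ref{sec:assembly} constructs the circuit. Section~\ref{sec:complexity} analyzes its cost. Section~\ref{sec:waves} applies it to elastodynamics, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendices~\ref{app:derivations} and~\ref{app:supplementary}.

\section{Background}
\label{sec:background}

\subsection{Cost Model}

A circuit is a fixed sequence of unitary gates, each acting on at most three qubits at arbitrary locations. Every gate is counted, including Clifford gates. Scratch qubits start and end in $\ket0$. By the Solovay--Kitaev theorem, approximating the gates over a finite universal set adds only polylogarithmic factors. Classical computation takes place on a random-access machine, and numerical inputs are fixed-point numbers with $O(\log N)$ bits.

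The notation $\Ot(\cdot)$ hides fixed powers of $\log N$. Throughout, program lengths, evolution times, numbers of copies and inverse errors are at most $N^{O(1)}$. Implied constants and logarithmic exponents may depend on these polynomial bounds, on $d$, on the mesh constants and on a fixed parameter $\eta>0$.

\subsection{Block Encodings and Hamiltonian Simulation}

A unitary $U$ with $n_a$ ancilla qubits \emph{block-encodes} $H/\alpha$ if $(I\otimes\langle0|)U(I\otimes\ket0)=H/\alpha$. A circuit \emph{implements a unitary $W$ to error $\varepsilon$} if it maps $\ket\psi\ket0$ to within $\varepsilon$ of $(W\ket\psi)\ket0$ for every unit vector $\psi$. These errors add under composition. We use two published results.

\begin{fact}[Low and Chuang~\cite{lowchuang}; Gily\'en et al.~\cite{gslw}]\label{fact:sim}
Let $U$ block-encode $H/\alpha$, where $H$ is Hermitian and $\alpha=O(1)$. Let $|\tau|\le1$ and $0<\varepsilon\le1/2$. Then $e^{-iH\tau}$ can be implemented to error $\varepsilon$ with $O(\log(1/\varepsilon))$ calls to $U$, $U^\dagger$ and their controlled versions. The circuit has $O((n_a+1)\log(1/\varepsilon))$ further one- and two-qubit gates, all acting on ancillas.
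\end{fact}

The rotation angles in this circuit are computable in time polynomial in $\log(1/\varepsilon)$~\cite{haah}.

\begin{fact}[Childs et al.~\cite{trotter}]\label{fact:trotter}
Fix an even $q$, and let $H_1,H_2$ be Hermitian. The Suzuki formula of order $q$ is a product of $O_q(1)$ factors $e^{-iH_j\tau'}$ with $|\tau'|\le|\tau|$. It differs from $e^{-i(H_1+H_2)\tau}$ in norm by
\[
O_q\Bigl(|\tau|^{q+1}\sum_{j_0,\dots,j_q\in\{1,2\}}\bigl\|[H_{j_q},\dots,[H_{j_1},H_{j_0}]\dots]\bigr\|\Bigr).
\]
\end{fact}

\subsection{Batched Table Lookup}

A \emph{word} is a string of $\Ot(1)$ bits. A \emph{table} is a list of key--value pairs of words with distinct keys, possibly with empty slots. A \emph{lookup} adds, by bitwise XOR, the value belonging to a queried key into an output register. It adds zero if the key is absent. The next lemma is the sorting-network technique of Beals et al.~\cite{beals}. A proof is included in Appendix~\ref{app:lookup}.

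\begin{lemma}[Lookup and extraction]\label{lem:lookup}
For $m,q,S\le N^{O(1)}$, the following operations have exact circuits of NOT, CNOT and Toffoli gates.
\begin{enumerate}[(a)]
\item Making $q$ lookups in a table of $m$ slots held in qubits takes $\Ot(m+q)$ gates and qubits, and depth $\Ot(1)$.
\item Making $q\le S$ lookups in a classically known table of $m$ slots takes $\Ot(m+S)$ gates, $\Ot(S)$ qubits and depth $\Ot(1+m/S)$.
\item Given $m$ words in qubits, of which at most $m'\le m$ are marked, adding the marked words in order into a list of $m'$ slots takes $\Ot(m)$ gates and qubits, and depth $\Ot(1)$.
\end{enumerate}
\end{lemma}

\section{Algorithmic Framework}
\label{sec:framework}

We describe the sparsity pattern of a matrix by a graph $G=(V,E)$ of bounded degree. Its $N$ vertices are called \emph{sites} and carry arbitrary distinct labels of $n=\lceil\log_2N\rceil$ bits. A matrix is \emph{supported on $G$} if its off-diagonal entries vanish outside $E$.

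\begin{definition}[Growth dimension]\label{def:growth}
The graph has \emph{growth dimension $d$} if, for a fixed constant $A$, every ball $\mathcal B(v,r)$ in the graph metric with $r\ge1$ has at most $Ar^d$ sites.
\end{definition}

Consider a shape-regular, quasi-uniform mesh in $\R^d$ with element size $h$ and a bounded number of DoFs per element. Its DoF graph has growth dimension $d$. Indeed, a graph ball of radius $r$ involves only elements inside a Euclidean ball of radius $O(rh)$, and each element has volume of order $h^d$. The definition concerns connectivity alone, so it continues to hold when the nodes are moved, for example to grade the mesh or to bend it into a shell.

\subsection{Mesh Programs}

Properly color the edges with colors $1,\dots,\alpha-1$, where $\alpha=O(1)$ is a power of two. Let $\pi_c(v)$ be the neighbor of $v$ along the edge of color $c$, and put $\pi_c(v)=v$ if there is no such edge. Each $\pi_c$ is an involution, and $\pi_0$ is the identity. Every site carries a classically known data word $D(v)$.

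\begin{definition}[Mesh program]\label{def:program}
A \emph{walker} consists of a position register $\C^V$ and a work register $\mathcal W$ of $\Ot(1)$ qubits. The work register includes a color field and a data field. A \emph{mesh program} of length $t$ is a sequence of $t$ instructions of the following kinds.
\begin{enumerate}
\item $\Gate$: a one- or two-qubit gate on $\mathcal W$.
\item $\Read$: $\ket v\ket z\mapsto\ket v\ket{z\oplus D(v)}$, where $z$ is the data field.
\item $\Move_J$, for a set $J$ of colors: $\ket v\ket c\mapsto\ket{\pi_c(v)}\ket c$ if the color field $c$ lies in $J$, and the identity otherwise.
\end{enumerate}
The product of the instructions of a program $\Pi$ is denoted by $U_\Pi$.
\end{definition}

A mesh program can change the position only by crossing an edge. Global operations on the position, such as a Fourier transform or a reflection about an extended state, are excluded.

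\subsection{Finite Element Operators as Mesh Programs}

\begin{lemma}\label{lem:encode}
Let $H$ be real symmetric and supported on $G$, with entries in $[-1,1]$. Let $J$ contain the colors of the edges on which $H$ is nonzero. For suitable data words, there are mesh programs, with all moves of the form $\Move_J$, as follows.
\begin{enumerate}[(a)]
\item A program of length $\Ot(1)$ block-encodes $H'/\alpha$, where $H'$ is real symmetric and $\|H-H'\|\le\varepsilon$. Its inverse and their controlled versions also have programs of length $\Ot(1)$.
\item A program of length $\Ot(1+|t|)$ implements $e^{-iHt}$ to error $\varepsilon$.
\end{enumerate}
\end{lemma}

The construction is the standard one by edge coloring and is given in Appendix~\ref{app:encode}. By part (a), a circuit that makes $t$ calls to this block encoding, and otherwise applies $\Ot(t)$ gates to $\Ot(1)$ ancillas, is a mesh program of length $\Ot(t)$. This includes every singular value transformation of degree $t$~\cite{gslw}, once its phase angles are given.

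\subsection{Windows and Their Asymptotic Size}

For $Q\subseteq V$, let $U_\Pi^Q$ be the operator on $\C^Q\otimes\mathcal W$ obtained by running $\Pi$ on the induced graph $G[Q]$. A move that would leave $Q$ then does nothing. Each restricted move is still an involution, so $U_\Pi^Q$ is unitary.

Start at a site $v$ and go through the moves of $\Pi$ in order. At each $\Move_J$, either stay or cross an edge of $G$ with color in $J$. Let $\Reach_\Pi(v)$ be the set of all sites that can be visited in this way.

\begin{lemma}[Truncation]\label{lem:truncate}
If $v\in Q$ and $\Reach_\Pi(v)\subseteq W$, then $U_\Pi^Q\ket v\ket w=U_\Pi^{Q\cap W}\ket v\ket w$ for every $w\in\mathcal W$.
\end{lemma}

\begin{proof}
We show by induction that after each initial segment of $\Pi$ the two states agree and are supported on the reach of that segment. Gates and reads preserve this property. A move from a site in the support aims at a site of $\Reach_\Pi(v)\subseteq W$. That site belongs to $Q$ exactly when it belongs to $Q\cap W$, so both runs treat the move alike.
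\end{proof}

A single partition always has sites next to a cut. We therefore use several partitions, chosen so that each site is far from the cuts of at least one.

\begin{definition}[Window system]\label{def:windows}
A \emph{window system} of size $m$ and multiplicity $\chi$ consists of partitions $\mathcal P_1,\dots,\mathcal P_\chi$ of $V$ into \emph{windows} of at most $m$ sites, and a map $\sigma:V\to\{1,\dots,\chi\}$. Write $\mathcal P_j(v)$ for the window of $\mathcal P_j$ containing $v$. The system \emph{confines} $\Pi$ if
\[
\Reach_\Pi(v)\subseteq\mathcal P_{\sigma(v)}(v)\qquad\text{for every }v\in V.
\]
\end{definition}

\begin{lemma}[Window size]\label{lem:windows}
Let $G$ have growth dimension $d$. Put $\chi=\lceil\log_2(4N)\rceil$ and $\lambda=4\ln(4N\chi)$. For every integer $1\le r\le N^{O(1)}$, there is a window system of size at most $A(\lambda r)^d$ and multiplicity $\chi$ that confines all programs of length at most $r$. It can be found in expected time $\Ot(N)$.
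\end{lemma}

The proof is in Appendix~\ref{app:windows}.

\section{Hierarchical Circuit Assembly}
\label{sec:assembly}

\subsection{Exact Factorization over Windows}

For a qubit $a$, write $\Lambda_a(U)=\proj0_a\otimes I+\proj1_a\otimes U$. The following identity expresses an evolution that crosses cuts as a product of factors, each of which preserves the windows of one partition.

\begin{proposition}[Factorization]\label{prop:factor}
Let a window system confine $\Pi$, and let $Q\subseteq V$. Put
\[
U=U_\Pi^Q,\qquad U_j=\bigoplus_{W\in\mathcal P_j}U_\Pi^{Q\cap W}.
\]
Let $y$ and $a$ be two further qubits, and let $F_j$ flip $a$ exactly when $y=1$ and the position $v$ has $\sigma(v)=j$. On all states with $a=0$,
\begin{equation}\label{eq:factor}
\Lambda_y(U)=\mathrm{CNOT}_{y\to a}\prod_{j=1}^{\chi}\Bigl(\Lambda_a(U_j)\,F_j\,\Lambda_a(U_j)^\dagger\Bigr).
\end{equation}
\end{proposition}

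\begin{proof}
Let $P_j$ project onto the positions $v\in Q$ with $\sigma(v)=j$. Lemma~\ref{lem:truncate} gives $U_jP_j=UP_j$, and hence $\Lambda_a(U_j)P_j=\Lambda_a(U)P_j$. Also
\[
F_j=I+\proj1_y\,P_j\,(X_a-I)\,P_j .
\]
It follows that $\Lambda_a(U_j)F_j\Lambda_a(U_j)^\dagger=\Lambda_a(U)F_j\Lambda_a(U)^\dagger$. The $P_j$ are mutually orthogonal and sum to the identity, so $\prod_jF_j=\mathrm{CNOT}_{y\to a}$. The product over $j$ in \eqref{eq:factor} therefore equals
\[
\Lambda_a(U)\,\mathrm{CNOT}_{y\to a}\,\Lambda_a(U)^\dagger .
\]
This maps $\ket y\ket0_a\ket\psi$ to $\ket y\ket y_aU^y\ket\psi$. The last CNOT returns $a$ to zero.
\end{proof}

\subsection{Execution from a Cache}

Fix an integer $\beta\ge2$ and window systems at levels $k=1,\dots,\km$. Let them have sizes $m_1\le\dots\le m_\km\le N^{O(1)}$ and a common multiplicity $\chi$, where $\km,\chi=\Ot(1)$. Level $1$ is the finest.

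\begin{definition}[Blocks]\label{def:block}
A \emph{level-$k$ block} is a program that is confined by the level-$k$ system and is a concatenation of at most $\beta$ items. Each item is a single instruction or, if $k\ge2$, a level-$(k-1)$ block.
\end{definition}

The \emph{record} of a site $v$ is one word. It contains an occupancy bit equal to $1$, the label of $v$, the data $D(v)$ and the labels $\pi_c(v)$. For each level, it also contains $\sigma(v)$ and the names of the $\chi$ windows containing $v$. A \emph{cache} of capacity $m$ is a register with $m$ slots for records. For $|Q|\le m$, let $\ket{[Q]}$ be the basis state listing the records of $Q$ in label order, followed by zeros.

\begin{proposition}[Cached execution]\label{prop:run}
For every level-$k$ block $\Pi$ there is a circuit $\Run_k(\Pi)$ on $\Ot(m_k)$ qubits with the following property. For every $Q$ with $|Q|\le m_k$, it acts on
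\[
\ket{[Q]}\otimes\C^2_y\otimes\C^Q\otimes\mathcal W
\]
as $\Lambda_y(U_\Pi^Q)$ and leaves the cache unchanged. It has at most $g_k$ gates and depth at most $\delta_k$, where $g_0=\delta_0=0$ and
\begin{equation}\label{eq:recurrence}
g_k=\beta\chi\,(2g_{k-1}+\kappa m_k),\qquad \delta_k=\beta\chi\,(2\delta_{k-1}+\kappa),
\end{equation}
for some $\kappa=\Ot(1)$ independent of $k$.
\end{proposition}

\begin{proof}
We use induction on $k$ and implement the items in order, each controlled by $y$.

A gate is replaced by its controlled version. A read is a controlled lookup in the cache. For a move, let $v'$ be the new position, given $y$, the color and $Q$. Two lookups determine $v'$: one finds $\pi_c(v)$ and one tests whether it lies in $Q$. Add $v'$ into a zero register and swap that register with the position. Then repeat the computation. Since $v\mapsto v'$ is an involution of $Q$, this clears the register. By Lemma~\ref{lem:lookup}(a), each instruction takes $\Ot(m_k)$ gates and depth $\Ot(1)$.

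For an item that is a level-$(k-1)$ block $\Pi'$, use the level-$(k-1)$ window system. Take a qubit $a=0$ and an empty cache of capacity $m_{k-1}$. For $j=1,\dots,\chi$, perform the following steps.
\begin{enumerate}
\item Add $[Q\cap\mathcal P_j(v)]$ into the small cache, where $v$ is the current position.
\item Apply $\Run_{k-1}(\Pi')^{-1}$ with the small cache and control $a$.
\item Apply $F_j$.
\item Apply $\Run_{k-1}(\Pi')$ with the small cache and control $a$.
\item Repeat step 1.
\end{enumerate}
After the last $j$, apply $\mathrm{CNOT}_{y\to a}$. To perform step 1, look up the name of $\mathcal P_j(v)$ in the large cache and mark the records carrying that name. Extract them by Lemma~\ref{lem:lookup}(c), and then erase the marks and the name. For step 3, look up $\sigma(v)$, flip $a$ as required, and erase the result of the lookup.

To check correctness, fix $W\in\mathcal P_j$ and consider a state whose position is supported on $Q\cap W$. Step 1 puts the small cache in the single basis state $\ket{[Q\cap W]}$. By induction, steps 2--4 apply
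\[
\Lambda_a(U_{\Pi'}^{Q\cap W})\,F_j\,\Lambda_a(U_{\Pi'}^{Q\cap W})^\dagger .
\]
They preserve the small cache and keep the position in $Q\cap W$. Step 5 thus adds the same list as step 1 and empties the small cache. By linearity over $W$, steps 1--5 apply the $j$th factor of \eqref{eq:factor} and leave no record of $W$. Proposition~\ref{prop:factor} shows that the item is implemented exactly.

Each item uses at most $2\chi$ recursive calls, $\Ot(\chi m_k)$ other gates and $\Ot(\chi)$ other layers. This gives \eqref{eq:recurrence}. Scratch space is reused between items, so the number of qubits is $\Ot(m_1+\dots+m_k)=\Ot(m_k)$.
\end{proof}

\subsection{Global Loading from the Mesh Table}

The circuits $\Run_k$ contain no mesh data. The data enter only when the largest cache is filled, and several walkers can share this step.

\begin{proposition}[Global execution]\label{prop:top}
Let $\Pi$ be a level-$\km$ block and put $m=m_\km$. Then $U_\Pi^{\otimes p}$ has an exact circuit with $\Ot(N+pg_\km)$ gates, $\Ot(pm)$ qubits and depth $\Ot(\delta_\km+N/(pm))$.
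\end{proposition}

\begin{proof}
Give each walker its own qubit $a$ and its own cache of capacity $m$. Perform the procedure above for all walkers simultaneously, with $Q=V$, $y=1$, the level-$\km$ system and the circuit $\Run_\km(\Pi)$.

Two classical tables of $N$ entries replace the large cache. The first maps a site to its record. The second, for the current $j$, maps a window name and an index $i$ to the $i$th record of that window. In steps 1 and 5, each walker looks up its window name, fills its $m$ slots from the second table, and erases the name. Step 3 uses the first table. Each step consists of a bounded number of batches of at most $pm$ lookups. Apply Lemma~\ref{lem:lookup}(b) with $S=pm$, and use $g_\km\ge m$ and $\chi=\Ot(1)$.
\end{proof}

\section{Asymptotic Complexity Analysis}
\label{sec:complexity}

\subsection{Global Complexity Model}

Solving \eqref{eq:recurrence} gives
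\begin{equation}\label{eq:solved}
g_\km=\kappa\beta\chi\sum_{k=1}^{\km}(2\beta\chi)^{\km-k}m_k,\qquad \delta_\km\le\kappa\,(2\beta\chi)^{\km}.
\end{equation}
Descending one level multiplies the number of calls by $2\beta\chi$. On a graph of growth dimension $d$, it divides the cache size by about $\beta^d$. For $d>1$ and large enough $\beta$, the coarsest level therefore dominates the gate count.

\begin{theorem}[Compilation of mesh programs]\label{thm:main}
Let $G$ have growth dimension $d>1$, and fix $\eta>0$. Let $\Pi$ be a mesh program of length $t$, let $p\ge1$, and choose a radius $1\le R\le t$. Then $U_\Pi^{\otimes p}$ has an exact circuit with
\[
\Ot\Bigl(\frac tR\,(N+pR^d)\Bigr)\ \text{gates},\qquad
\Ot(pR^d)\ \text{qubits},\qquad
\text{depth }\ \Ot\Bigl(\frac tR\Bigl(R^{1+\eta}+\frac N{pR^d}\Bigr)\Bigr).
\]
A classical algorithm produces the circuit from $G$, $D$ and $\Pi$ in expected time satisfying the same bound as the gate count.
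\end{theorem}

\begin{proof}
We may assume $\eta\le d-1$. Take $\chi$ and $\lambda$ from Lemma~\ref{lem:windows}, and put $\beta=\lceil(4\chi)^{1/\eta}\rceil=\Ot(1)$. Then
\begin{equation}\label{eq:ratio}
2\beta\chi\le\tfrac12\beta^{1+\eta}\le\tfrac12\beta^d .
\end{equation}
Let $\km\ge1$ be least with $\beta^\km\ge R$, so that $\beta^\km\le\beta R$. At level $k$, use Lemma~\ref{lem:windows} with $r=\beta^k$ and set $m_k=\lceil A(\lambda\beta^k)^d\rceil$. By induction, every program of length at most $\beta^k$ is a level-$k$ block.

We have $m_k\le2\beta^{-d(\km-k)}m_\km$ and $R^d\le m_\km=\Ot(R^d)$. Equations \eqref{eq:solved} and \eqref{eq:ratio} give
\[
g_\km\le4\kappa\beta\chi\,m_\km=\Ot(R^d),\qquad
\delta_\km\le\kappa\,\beta^{(1+\eta)\km}=\Ot(R^{1+\eta}).
\]
Cut $\Pi$ into at most $\lceil t/R\rceil\le2t/R$ level-$\km$ blocks and apply Proposition~\ref{prop:top} to each. The windows and tables take expected time $\Ot(N)$ to build. The circuit is then written out in time $\Ot(1)$ per gate.
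\end{proof}

\subsection{Choice of Radius and Dimensional Scaling}

\begin{corollary}\label{cor:scaling}
Let $G$ have growth dimension $d>1$, and fix $\eta>0$. A mesh program of length $t\ge1$ has exact circuits with each of the following costs.
\begin{enumerate}[(i)]
\item For $p=O(N)$ copies, $\Ot\bigl(N+t\,p^{1/d}N^{(d-1)/d}\bigr)$ gates.
\item For one copy and any $1\le S\le N$, $\Ot(S)$ qubits and $\Ot\bigl(N+Nt/S^{1/d}\bigr)$ gates.
\item For one copy, a product of qubits and depth equal to $O\bigl(N^\eta(N+t\,N^{d/(d+1)})\bigr)$.
\end{enumerate}
The same bounds hold for implementing $e^{-iHt}$ to inverse-polynomial error, for every real symmetric $H$ supported on $G$ with entries in $[-1,1]$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, take $R$ to be the point of $[1,t]$ nearest to $(N/p)^{1/d}$, $S^{1/d}$ and $N^{1/(d+1)}$, respectively. In case (iii), the product of qubits and depth is $\Ot((t/R)(R^{d+1+\eta}+N))$, and $R^{d+1+\eta}\le N^{1+\eta/2}$. The last statement follows from Lemma~\ref{lem:encode}(b).
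\end{proof}

For one transit, $t\asymp N^{1/d}$, part (i) gives $\Ot(N)$ gates for one copy. Part (ii) shows that any polynomial number of qubits gives a polynomial saving over $Nt$. Part (iii) charges every qubit in every layer, whether or not a gate acts on it. It gives $O(N^{1+1/(d(d+1))+\eta})$ per transit. The mesh table stays in classical memory, and its storage is not included in this product.

The next proposition shows that the first term in \eqref{eq:headline} is necessary. It also shows that repeating one fixed block-encoding circuit $t$ times takes $\Omega(Nt/\log N)$ gates in the worst case. The proof is a standard counting argument, given in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Fix a finite gate set and any graph on $N$ labeled sites. Each of the following tasks needs $\Omega(N/\log N)$ gates for some diagonal $H$ with entries in $[0,1]$, with any number of ancillas.
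\begin{enumerate}[(a)]
\item Block-encoding $H'/\alpha$, for any $\alpha>0$ and any $H'$ with $\|H'-H\|\le1/3$.
\item Implementing $e^{-iHt}$ to error $1/2$ up to a global phase, for a given $t\ge\pi$.
\end{enumerate}
\end{proposition}

Thus, on a graph of growth dimension $d>1$, the worst-case gate complexity of $e^{-iHt}$ is $N$ up to logarithmic factors throughout the range $\pi\le t=O(N^{1/d})$.

\section{Application to Elastodynamics}
\label{sec:waves}

\subsection{Energy Formulation}

Consider a conforming, shape-regular mesh of a fixed domain of diameter at most one in $\R^d$, with $d\ge2$. We assume that each element has a bounded number of DoFs and that each DoF belongs to a bounded number of elements. In the assembly notation of~\cite{phase}, the semidiscrete equation is
\begin{equation}\label{eq:wave}
M\ddot u+Ku=0,\qquad K=\sum_eL_e\hat K_eL_e^\top .
\end{equation}
The element matrices $\hat K_e$ are symmetric positive semidefinite, and $M$ is a positive diagonal (lumped) mass matrix. With $h_e$ the diameter of element $e$, \emph{bounded wave speed} means
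\begin{equation}\label{eq:speed}
\|B_e\|=O(1/h_e),\qquad B_e:=\hat K_e^{1/2}L_e^\top M^{-1/2}.
\end{equation}
This follows from the usual scalings $\|\hat K_e\|=O(h_e^{d-2})$ and $M_{ii}=\Omega(h_e^d)$ for the DoFs $i$ of $e$. The moduli and density may change arbitrarily from element to element within these bounds.

As in~\cite{costa,babbush}, stack the $B_e$ into a matrix $B$ and put
\[
H=\begin{pmatrix}0&B^\top\\ B&0\end{pmatrix},\qquad
\psi=\begin{pmatrix}M^{1/2}\dot u\\ -iBM^{1/2}u\end{pmatrix}.
\]
Since $B^\top B=M^{-1/2}KM^{-1/2}$, equation \eqref{eq:wave} gives $\dot\psi=-iH\psi$. The sites are now the DoFs and the rows of the $B_e$, and each row of $B_e$ is joined to the DoFs of $e$. The number $N$ of sites is comparable to the number of DoFs. Place each DoF at its node and each row of $B_e$ at a point of $e$. On a quasi-uniform mesh this graph has growth dimension $d$, by the volume argument following Definition~\ref{def:growth}.

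At a DoF $v$, the quantity $\frac12|\psi_v|^2$ is its kinetic energy. Summed over the rows of $B_e$, it is the strain energy of $e$. The fraction of the total energy held at time $T$ by a set $\Gamma$ of sites is therefore
\[
f_\Gamma(T)=\|P_\Gamma\psi(T)\|^2/\|\psi(0)\|^2,
\]
where $P_\Gamma$ projects onto $\Gamma$. This is a quantity of the semidiscrete model \eqref{eq:wave}.

\subsection{End-to-End Cost on Quasi-Uniform Meshes}

\begin{theorem}[Energy estimation]\label{thm:energy}
Let the mesh be quasi-uniform with $d\ge2$, and assume lumped mass and \eqref{eq:speed}. Let the mesh, the matrices, initial data of nonzero energy and the set $\Gamma$ be given as classical lists. For $1/N\le\varepsilon\le1$, the fraction $f_\Gamma(T)$ can be estimated to additive error $\varepsilon$, with probability at least $2/3$, using
\[
\Ot\bigl(N\,(1+T\varepsilon^{-1/d})\bigr)
\]
quantum gates and expected classical operations in total.
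\end{theorem}

The proof, in Appendix~\ref{app:energy}, runs $O(1/\varepsilon)$ walkers in parallel and applies Corollary~\ref{cor:scaling}(i). For $T\asymp1$, the bound is smaller than the $N^{1+1/d}$ operations of explicit time stepping by a power of $N$ whenever $\varepsilon\ge N^{-1+c}$ for a fixed $c>0$. For example, at accuracy $\varepsilon\asymp h$ the cost is $\Ot(N^{5/4})$ in two dimensions and $\Ot(N^{10/9})$ in three.

\subsection{Graded Mesh Analysis}

Local refinement can make graph balls grow exponentially, so that Theorem~\ref{thm:main} no longer applies. However, \eqref{eq:speed} says that amplitude crosses large elements slowly. This allows the windows to be chosen in physical space. Let $h_{\min}$ be the smallest element diameter, and define the \emph{crowding number}
\[
\mu=\sup\Bigl\{\frac{\text{number of sites in }C}{\rho}\;:\;C\text{ an axis-parallel cube of side }\rho\ge h_{\min}\Bigr\}.
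\]
A unit cube contains the domain, so $\mu\ge N$.

\begin{theorem}[Graded meshes]\label{thm:graded}
Assume lumped mass and \eqref{eq:speed}. Suppose that elements sharing a DoF have diameters within a constant factor, and that $h_{\min}\ge N^{-O(1)}$. For every fixed $\eta>0$, the propagator $e^{-iHT}$ can be implemented to inverse-polynomial error with
\[
O\bigl((1+T)\,\mu\,N^\eta\bigr)
\]
gates. The circuit can be produced classically within the same bound.
\end{theorem}

The proof is in Appendix~\ref{app:graded}. As an example, take a three-dimensional mesh refined toward a planar interface, with $h_e$ comparable to the larger of $h_{\min}$ and the distance from $e$ to the interface. Then $N\asymp h_{\min}^{-2}$, and a cube of side $\rho\ge h_{\min}$ contains $O(\min\{N,(\rho/h_{\min})^2\})$ sites. Hence $\mu\asymp N$, and one transit takes $O(N^{1+\eta})$ gates. An explicit integrator that updates each element at its own rate makes $\sum_e1/h_e\asymp N^{3/2}$ updates.

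\section{Conclusion}
\label{sec:conclusion}

On a quasi-uniform mesh of dimension $d\ge2$, propagating a wave across the domain takes the same number of gates, up to logarithms, as one block encoding of a general matrix on that mesh. The saving comes from a hierarchy of subdomains held in superposition and erased exactly after use. This answers, for time evolution and singular value transformation, the question in~\cite{phase} of whether a mesh hierarchy can lower circuit cost. The construction works directly with the matrix entries and does not need their Pauli expansion.

The results are asymptotic. The logarithmic factors have not been optimized, the circuits assume all-to-all connectivity, and the smallest gate count uses $\Ot(N)$ qubits. Our classical comparison is with time stepping; the general light-cone method of~\cite{sakamoto} is no faster over a full transit. We prove no classical lower bound, and faster classical methods exist for special media and outputs. We also claim no gain for static problems that multigrid solves in linear time.

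Two questions remain. The gate count is optimal up to one transit, but we do not know whether the cost $N^{(d-1)/d}$ per call is optimal for fixed circuits at longer times. It is also unclear how much of the saving survives on hardware with geometrically local gates.

\begin{thebibliography}{99}\small

\bibitem{costa} P. C. S. Costa, S. Jordan and A. Ostrander. Quantum algorithm for simulating the wave equation. \emph{Phys. Rev. A} 99, 012323, 2019.

\bibitem{babbush} R. Babbush, D. W. Berry, R. Kothari, R. D. Somma and N. Wiebe. Exponential quantum speedup in simulating coupled classical oscillators. \emph{Phys. Rev. X} 13, 041041, 2023.

\bibitem{bosch} C. B\"osch, M. Schade, G. Aloisi, S. D. Keating and A. Fichtner. Quantum wave simulation with sources and loss functions. arXiv:2411.17630.

\bibitem{jennings} D. Jennings, K. Korzekwa, M. Lostaglio and T. Vaszary. Physical regimes of quartic quantum advantage in elastic media simulation. arXiv:2611.06975.

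\bibitem{phase} T. Philo and C. Oskay. PHASE: Pauli hierarchical assembly on subdivided elements for quantum-compatible operator synthesis. arXiv:2606.11478.

\bibitem{lapworth} L. Lapworth, J. Smalley and C. S\"underhauf. Sparse block encoding with low subnormalisation for quantum linear solvers on unstructured meshes. arXiv:2610.27915.

\bibitem{lks} G. H. Low, V. Kliuchnikov and L. Schaeffer. Trading T gates for dirty qubits in state preparation and unitary synthesis. \emph{Quantum} 8, 1375, 2024.

\bibitem{jaques} S. Jaques and A. G. Rattew. QRAM: a survey and critique. arXiv:2305.10310.

\bibitem{beals} R. Beals, S. Brierley, O. Gray, A. W. Harrow, S. Kutin, N. Linden, D. Shepherd and M. Stather. Efficient distributed quantum computing. \emph{Proc. R. Soc. A} 469, 20120686, 2013.

\bibitem{kretschmer} W. Kretschmer. Quantum mass production theorems. \emph{Proc. TQC}, 2023.

\bibitem{huggins} W. J. Huggins, T. Khattar and N. Wiebe. Productionizing quantum mass production. Preprint, 2025.

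\bibitem{pf} N. Pippenger and M. J. Fischer. Relations among complexity measures. \emph{J. ACM} 26, 361--381, 1979.

\bibitem{hongkung} J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. \emph{Proc. STOC}, 1981.

\bibitem{frigo} M. Frigo and V. Strumpen. Cache oblivious stencil computations. \emph{Proc. ICS}, 2005.

\bibitem{anw} P. Arrighi, V. Nesme and R. Werner. Unitarity plus causality implies localizability. \emph{J. Comput. Syst. Sci.} 77, 372--378, 2011.

\bibitem{molina} A. Molina and J. Watrous. Revisiting the simulation of quantum Turing machines by quantum circuits. arXiv:1808.01701.

\bibitem{hhkl} J. Haah, M. B. Hastings, R. Kothari and G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. \emph{Proc. FOCS}, 2018.

\bibitem{mpx} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{Proc. SPAA}, 2013.

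\bibitem{oshio} K. Oshio, K. Wada and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121.

\bibitem{lowchuang} G. H. Low and I. L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum} 3, 163, 2019.

\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. \emph{Proc. STOC}, 2019.

\bibitem{haah} J. Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum} 3, 190, 2019.

\bibitem{trotter} A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu. Theory of Trotter error with commutator scaling. \emph{Phys. Rev. X} 11, 011020, 2021.

\bibitem{sakamoto} K. Sakamoto and K. Fujii. On the quantum computational complexity of classical linear dynamics with geometrically local interactions: dequantization and universality. arXiv:2505.10445.

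\bibitem{grover} L. Grover and T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.

\bibitem{cemm} R. Cleve, A. Ekert, C. Macchiavello and M. Mosca. Quantum algorithms revisited. \emph{Proc. R. Soc. A} 454, 339--354, 1998.

\bibitem{respa} M. Tuckerman, B. J. Berne and G. J. Martyna. Reversible multiple time scale molecular dynamics. \emph{J. Chem. Phys.} 97, 1990--2001, 1992.

\bibitem{batcher} K. E. Batcher. Sorting networks and their applications. \emph{Proc. AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.} 17, 525--532, 1973.

\end{thebibliography}

\appendix

\section{Analytical Derivations}
\label{app:derivations}

\subsection{Construction of Window Systems}
\label{app:windows}

We prove Lemma~\ref{lem:windows} by the random shifts of~\cite{mpx}. Give each site $u$ an independent integer $\xi_u\ge0$ with $\Pr(\xi_u\ge i)=e^{-i/(4r)}$ for integers $i\ge0$. Assign each site $v$ to the site $u$ that maximizes $\xi_u-\operatorname{dist}(u,v)$, breaking ties by label. The sites assigned to one $u$ form a window. Since $v$ itself has score at least zero, the window of $u$ lies in $\mathcal B(u,\xi_u)$.

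Fix $v$ and a site $u$ in its component, and condition on all shifts except $\xi_u$. The event that $u$ wins at $v$ has the form $\{\xi_u\ge i\}$ for an integer $i\ge0$. Moving from $v$ to another site of $\mathcal B(v,r)$ changes each score by at most $r$. Hence $u$ wins throughout $\mathcal B(v,r)$ if $\xi_u\ge i+2r$. This event has $e^{-1/2}$ times the probability of the first. Averaging over the other shifts and summing over $u$, we find that $\mathcal B(v,r)$ lies in one window with probability at least $e^{-1/2}>1/2$.

Take $\chi$ independent partitions. The probability that some ball $\mathcal B(v,r)$ is cut by all of them is at most $N2^{-\chi}\le1/4$. The probability that some shift is at least $\lambda r$ is at most $N\chi e^{-\lambda/4}=1/4$. If neither event occurs, all windows have at most $A(\lambda r)^d$ sites, and we let $\sigma(v)$ index a partition that does not cut $\mathcal B(v,r)$. A program of length at most $r$ has $\Reach_\Pi(v)\subseteq\mathcal B(v,r)$, so it is confined.

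Each partition is computed by one shortest-path search with shifted sources. The ball $\mathcal B(v,r)$ is uncut exactly when $v$ is at distance at least $r$ from every endpoint of a cut edge. One breadth-first search per partition checks this for all $v$. An attempt thus takes time $\Ot(N)$, and the expected number of attempts is at most two. \qed

\subsection{Counting Lower Bounds}
\label{app:lower}

We prove Proposition~\ref{prop:lower}. A circuit of at most $g$ gates touches at most $3g$ ancillas. Up to renaming ancillas, there are $2^{O(g\log(g+n))}$ such circuits.

For (a), consider the $2^N$ diagonal matrices with entries in $\{0,1\}$. If a circuit serves for $H$, then $H$ is obtained by thresholding the real parts of the diagonal of its block. One circuit therefore serves at most $N+1$ of these matrices.

For (b), take diagonal entries in $\{0,\pi/t\}$. Then $e^{-iHt}$ ranges over all $2^N$ diagonal sign matrices. Suppose one circuit serves two of them, with global phases $z$ and $z'$. A site where their signs agree gives $|z-z'|\le1$, and a site where they differ gives $|z+z'|\le1$. Both cannot occur, since $|z-z'|^2+|z+z'|^2=4$. One circuit therefore serves at most two sign matrices.

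In both cases $g\log(g+n)=\Omega(N)$, so $g=\Omega(N/\log N)$. \qed

\subsection{Estimation of the Energy Fraction}
\label{app:energy}

We prove Theorem~\ref{thm:energy}. Add isolated sites so that every $n$-bit string is a site. This at most doubles $N$. Let $s$ be least with $2^s\ge2\pi/\varepsilon$, and put $p=2^s-1=O(1/\varepsilon)=O(N)$. The entries of $H$ and of the normalized vector $\psi(0)$ are computed to inverse-polynomial accuracy, element by element, in time $\Ot(N)$.

\subsubsection{State preparation}

Prepare the normalized vector $\psi(0)$ one qubit at a time~\cite{grover}. For the $i$th qubit, look up an angle indexed by the preceding $i-1$ bits, rotate by it, and erase it. A final lookup supplies the phases. The tables have $O(N)$ entries in total and are computed in time $\Ot(N)$. By Lemma~\ref{lem:lookup}(b), doing this for $p$ walkers takes $\Ot(N+p)=\Ot(N)$ gates. The same bound holds for applying a controlled reflection $I-2P_\Gamma$ to every walker.

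\subsubsection{Propagation}

By \eqref{eq:speed} and $h\asymp N^{-1/d}$, the entries of $H$ are $O(N^{1/d})$. After rescaling, Lemma~\ref{lem:encode}(b) gives a program of length $\Ot(1+TN^{1/d})$ for $e^{-iHT}$. Let $\mathcal A$ be the unitary on one walker consisting of the preparation followed by this program. Choose the accuracies so that $f'=\|P_\Gamma\mathcal A\ket0\|^2$ is within $\varepsilon/2$ of $f_\Gamma(T)$. By Corollary~\ref{cor:scaling}(i), $\mathcal A^{\otimes p}$ and its inverse have exact circuits with
\begin{equation}\label{eq:round}
\Ot\bigl(N+(1+TN^{1/d})\,p^{1/d}N^{(d-1)/d}\bigr)=\Ot\bigl(N(1+T\varepsilon^{-1/d})\bigr)
\end{equation}
gates. These circuits are correct on all states of the walkers.

\subsubsection{Parallel readout}

As in~\cite{oshio}, we convert $f'$ into a phase and accumulate that phase in parallel. Give each walker a probe qubit, and put $\phi=1-2f'\in[-1,1]$. The unitary
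\[
Z\otimes\mathcal A^\dagger(I-2P_\Gamma)\mathcal A
\]
block-encodes the probe Hamiltonian $\phi Z$, with the whole walker as its ancilla. To control this unitary, it suffices to control $Z$ and the reflection. By Fact~\ref{fact:sim}, $O(\log p)$ calls implement $e^{-i\phi Z/2}$ on the probe to error $1/(100p)$. Make these calls simultaneously for all $p$ walkers. Each round costs \eqref{eq:round}, and the gates between rounds cost $\Ot(p)$.

Now prepare $s$ qubits in a uniform superposition of $x\in\{0,\dots,2^s-1\}$. For $i=0,\dots,s-1$, copy bit $i$ of $x$ by CNOT gates onto $2^i$ probes. Apply the rotations above and undo the copies. Up to a global phase and an error of $1/100$, the state is $2^{-s/2}\sum_xe^{i\phi x}\ket x$. For this state, an inverse Fourier transform and a measurement give $\phi$ to within $2\pi2^{-s}\le\varepsilon$ with probability at least $8/\pi^2$~\cite{cemm}. There is no ambiguity modulo $2\pi$, since $|\phi|\le1$ and $\varepsilon\le1$. We obtain $f'$ to within $\varepsilon/2$ with probability at least $8/\pi^2-2/100>2/3$. The classical cost of writing the circuit satisfies the same bound as the gate count. \qed

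\subsection{Graded Mesh Analysis}
\label{app:graded}

We prove Theorem~\ref{thm:graded}. The program is a nested splitting by time scale, as in classical multiple time stepping~\cite{respa}. We then compile it by Proposition~\ref{prop:top}.

\subsubsection{Setup}

Every edge of $G$ joins a row of some $B_e$ to a DoF of $e$. Call $h_e$ the \emph{size} of that edge. Its endpoints are at Euclidean distance at most $h_e$, and its entry in $H$ is $O(1/h_e)$. Edges sharing a site have sizes within a constant factor. The diagonal of $H$ is zero.

Put $b=\lceil N^{\eta/4}\rceil$ and $\rho_k=h_{\min}b^k$. Let $\km\ge1$ be least with $\rho_\km>1$. Then $\km=O(1)$ and $\rho_\km\le b$. Let $H^{(k)}$ be the part of $H$ on edges with size in $[\rho_{k-1},\rho_k)$, and put $H^{(\le k)}=H^{(1)}+\dots+H^{(k)}$. Thus $H^{(\le\km)}=H$. Color the edges of class $k$ from their own set $J_k$ of colors, and store the data words for all classes together.

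For $|\tau|\le\rho_{k-1}$, the entries of $\tau H^{(k)}$ are $O(1)$. By Lemma~\ref{lem:encode}(b), $e^{-iH^{(k)}\tau}$ is implemented to any inverse-polynomial error by $\Ot(1)$ instructions, with all moves of the form $\Move_{J_k}$. Call this a \emph{primitive} of class $k$.

\subsubsection{The program}

For $|\tau|\le\rho_{k-1}$, we define a program $\Pi_k(\tau)$ approximating $e^{-iH^{(\le k)}\tau}$. The program $\Pi_1(\tau)$ is a primitive of class $1$. For $k\ge2$, divide $\tau$ into $b$ equal steps. In each step, apply the Suzuki formula of order $q$ to $H^{(\le k-1)}+H^{(k)}$, where $q$ is a constant chosen below. Every factor has a time $\tau'$ with $|\tau'|\le\rho_{k-2}$. Replace the factors of the first kind by $\Pi_{k-1}(\tau')$ and those of the second kind by primitives of class $k$. The full program consists of
\begin{equation}\label{eq:slices}
\lceil T/\rho_{\km-1}\rceil\le1+Tb/\rho_\km
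\end{equation}
copies of $\Pi_\km(\tau)$, for a suitable $\tau\le\rho_{\km-1}$.

\subsubsection{Splitting error}

A nonzero nested commutator of $q+1$ matrices from $\{H^{(\le k-1)},H^{(k)}\}$ contains $H^{(k)}$ at least once. Expand it into $2^q$ products. An entry of each product is a sum over walks of $q+1$ edges, one of which has size at least $\rho_{k-1}$. Consecutive edges have comparable sizes, so all edges of the walk have size $\Omega_q(\rho_{k-1})$. Each walk therefore contributes $O_q(\rho_{k-1}^{-q-1})$. Only $O_q(1)$ walks start or end at a given site. Bounding row and column sums shows that the commutator has norm $O_q(\rho_{k-1}^{-q-1})$.

A step has length at most $\rho_{k-1}/b$, so Fact~\ref{fact:trotter} bounds its error by $O_q(b^{-q-1})$. The number of steps at all levels is $O_q((1+T)b^{\km})$. Since $b\ge N^{\eta/4}$ and $T\le N^{O(1)}$, a sufficiently large constant $q$ makes the total splitting error smaller than any prescribed inverse polynomial. There are polynomially many primitives, so their errors can be made equally small in total.

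\subsubsection{Windows and total cost}

Each $\Pi_k$ consists of at most $\beta=\Ot(b)$ items in the sense of Definition~\ref{def:block}. For $i\le k$, it contains at most $\beta^{k-i+1}$ instructions $\Move_{J_i}$, each of which changes the position by less than $\rho_i$. Its reach from any site thus lies within Euclidean distance
\[
\ell_k=\sum_{i=1}^k\beta^{k-i+1}\rho_i=\Ot(b\rho_k),
\]
where we used $\km=O(1)$.

Take the $\chi=2^d$ grids of half-open cubes of side $6\ell_k$, shifted by the vectors of $\{0,3\ell_k\}^d$. In each coordinate, every point is at distance at least $3\ell_k/2$ from the grid planes of one of the two shifts. These grids therefore form a window system that confines every $\Pi_k(\tau)$. Its size is at most $m_k=\lceil6\ell_k\mu\rceil=\Ot(b\rho_k\mu)$. Hence $\Pi_k(\tau)$ is a level-$k$ block.

Equation \eqref{eq:solved} gives $g_\km=\Ot(b^2\rho_\km\mu)$. Since $N\le\mu$ and $\rho_\km>1$, Proposition~\ref{prop:top} with $p=1$ implements each copy of $\Pi_\km$ within the same bound. Multiplying by \eqref{eq:slices} and using $\rho_\km\le b$, the total is
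\[
\Ot\bigl((1+T)\,b^3\mu\bigr)=O\bigl((1+T)\,\mu N^\eta\bigr).
\]
The windows are found by sorting coordinates, and the circuit is written out in time $\Ot(1)$ per gate. \qed

\section{Supplementary Concepts}
\label{app:supplementary}

\subsection{Lookup and Extraction Circuits}
\label{app:lookup}

We prove Lemma~\ref{lem:lookup}. A Boolean circuit for a function $F$ gives a reversible circuit for $\ket x\ket z\mapsto\ket x\ket{z\oplus F(x)}$ by computing, copying and uncomputing~\cite{bennett}. Fan-out is performed by trees of CNOT gates. The numbers of gates and qubits are proportional to the Boolean size, and the depth grows by at most a logarithmic factor. Batcher's network~\cite{batcher} sorts $m$ words with size $\Ot(m)$ and depth $\Ot(1)$.

For (a), tag the table entries and the queries with their original positions. Sort them together by key, placing a table entry before the queries with the same key and placing empty slots last. Give each query the initial value zero. In round $i=0,1,\dots,\lceil\log_2(m+q)\rceil$, every item takes the bitwise OR of its value with that of the item $2^i$ places earlier, provided their keys agree. Each query now holds its answer. Sort back by the tags.

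For (b), divide the table into $\lceil m/S\rceil$ pieces of at most $S$ slots. Write each piece into scratch qubits with NOT gates, apply (a), and erase the piece. A key occurs in at most one piece, so the answers combine correctly under XOR.

For (c), replace the unmarked words by zero. Sort with the marked words first and in their original order, and output the first $m'$ slots. \qed

\subsection{Block Encoding by Edge Colors}
\label{app:encode}

We prove Lemma~\ref{lem:encode}. Define angles by $\cos\theta_0(v)=H_{vv}$. For $c\ge1$, put $\cos\theta_c(v)=H_{\pi_c(v),v}$ if $v$ has an edge of color $c$, and $\cos\theta_c(v)=0$ otherwise. Store the numbers $\theta_c(v)/\pi\in[0,1]$ in $D(v)$, rounded to $O(\log N)$ bits. Both ends of an edge receive the same angle, and zero entries are represented exactly. The rounded angles therefore define a real symmetric matrix $H'$, and enough bits ensure $\|H-H'\|\le\varepsilon$.

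The program uses a selector of $\log_2\alpha$ qubits and one flag qubit, and has four steps.
\begin{enumerate}
\item Apply Hadamard gates to the selector.
\item Apply $\Read$. Rotate the flag by the stored angle $\theta_c(v)$, where $c$ is the selector value. Apply $\Read$ again to clear the data field.
\item Copy $c$ into the color field, apply $\Move_J$, and clear the color field.
\item Apply Hadamard gates to the selector.
\end{enumerate}
With the selector and flag starting at zero and projected onto zero, this maps
\[
\ket v\longmapsto\frac1\alpha\sum_c\cos\theta_c(v)\,\ket{\pi_c(v)}=\frac1\alpha H'\ket v .
\]
The inverse program reverses the instructions and inverts the gates. For the controlled version, control the Hadamard gates, the rotation, and the copying and clearing of the color field. When the control is zero, the reads cancel and the move has color $0$. The color and data fields are scratch space and are zero between calls. This proves (a).

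For (b), divide $t$ into $\lceil|t|\rceil$ equal intervals and apply Fact~\ref{fact:sim} to each, with the accuracies reduced by a factor $O(1+|t|)$. The additional gates act on the work register, so the result is a mesh program. Finally, $\|e^{-iHt}-e^{-iH't}\|\le|t|\,\|H-H'\|$. \qed

\end{document}
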